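# Deletion Sets for Large Treewidth and Large Clique Minors Are Hard to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertex covers of a hidden graph can be learned by queries in polynomial time. They are the sets whose deletion leaves treewidth 0, or equivalently no $K_2$ minor. We show that learnability fails higher up in both of these hierarchies. For every fixed $k \geq 15$, learning the sets whose deletion leaves treewidth at most $k$, or leaves no $K_{k+2}$ minor, by extended equivalence and membership queries is at least as hard as learning arbitrary Boolean formulas. It is therefore impossible in polynomial time if inverting RSA is intractable. This holds *even when the hidden graph has treewidth at most $k+1$*.

For the same concepts we prove, with no unproved assumption, that learning with graph hypotheses takes superpolynomially many rounds and that teaching takes exponentially many examples. We also show that the sets meeting every subdivision of $K_5$, or of any fixed graph of minimum degree at least 4, are at least as hard to learn as Boolean formulas.

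## 1 Introduction and Preliminaries

Evans, Fellows, Clark and Wallis [EFCW94] proposed using vertex sets in graphs to locate the limits of efficient learning. They gave polynomial-time algorithms for vertex covers and independent sets, and, with membership queries and circuit hypotheses, for dominating sets. Their motivation came from Downey, Evans and Fellows [DEF93], who had shown that dominating sets are as hard as CNF formulas if membership queries are withheld or the size of the set is prescribed.

As a next step, [EFCW94] asks about the sets that meet all cycles. These sets and the vertex covers are the first two members of a familiar sequence.

*Definition.* Let $\mathcal F$ be a class of graphs. A set $D \subseteq V(G)$ is an $\mathcal F$-*deletion set* of $G$ if $G-D \in \mathcal F$. The class $\mathcal F$ has *level* $k$ if it contains every graph of treewidth at most $k$ and no graph with a $K_{k+2}$ minor.

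Level 0 gives the vertex covers, and level 1 gives the sets meeting all cycles. The smallest class of level $k$ consists of the graphs of treewidth at most $k$. The largest consists of the graphs with no $K_{k+2}$ minor.

Many algorithmic results about vertex covers extend to every minor-closed class, especially when the input has bounded treewidth. One might expect the same of learnability. Our main theorems say otherwise.

*Theorem 1.1* Let $\mathcal F$ have level $k \geq 15$. If the $\mathcal F$-deletion sets of graphs of treewidth at most $k+1$ can be learned in polynomial time by extended equivalence and membership queries, then so can Boolean formulas. If $\mathcal F$ is minor-closed, the converse also holds.

Angluin and Kharitonov [AK95] proved that Boolean formulas cannot be predicted in polynomial time with membership queries if any one of three problems is intractable: inverting RSA, factoring Blum integers, or deciding quadratic residuosity. An exact learning algorithm yields such a predictor [Ang88].

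*Corollary.* Under any of these three assumptions, the deletion sets for treewidth at most $k$ ($k \geq 15$) and for $K_t$-minor-free graphs ($t \geq 17$) cannot be learned in polynomial time by extended equivalence and membership queries.

When hypotheses must be graphs, as in the vertex cover algorithm of [EFCW94], no assumption is needed.

*Theorem 1.2* Let $\mathcal F$ be a minor-closed class of level $k \geq 15$. Learning $\mathcal F$-deletion sets by equivalence and membership queries requires $2^{\Omega(\sqrt n/\log n)}$ rounds for infinitely many orders $n$. If $\mathcal F$ has bounded treewidth, the bound is $2^{\Omega(n)}$.

For subdivisions, hardness is already present at $K_5$.

*Theorem 1.3* Let $H$ be a fixed graph of minimum degree at least 4. If the sets meeting every subdivision of $H$ in a graph can be learned in polynomial time by extended equivalence and membership queries, then so can Boolean formulas.

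The obstacle in proving Theorem 1.1 is that the Learner can delete any vertex of any gadget. The usual defence against membership queries, used in [AK95], is to compare all copies of each variable and give a trivial answer when they disagree. In a graph, the wiring for these comparisons tends to create large minors, which the Learner can use to test individual edges.

We therefore make no comparisons. Each copy of a variable is spread over many vertices, and we conceal which vertices belong together. A small dense graph is attached so that almost every attempt to discover this receives an answer known in advance.

Several ingredients are borrowed.

- Formulas are encoded by Barrington's permutation programs [Bar89].
- Concealed random partitions are a standard device in oracle lower bounds; see [KUW88].
- The use of two cliques to control treewidth goes back to [ACP87].
- The adversary for Theorem 1.2 follows the method of [Ang90] and [HPRW96].

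Brand, Ganian and Simonov [BGS23] also study the learning of deletion sets, but in their problem the graphs are visible and a single set is hidden.

**The models.** Graphs are finite and simple. The Teacher holds a graph $G$, and the Learner knows only its vertex set $V$, of size $n$.

(1) A *membership query* asks whether a given set is a deletion set of $G$.

(2) An *equivalence query* proposes a graph on $V$. The Teacher either confirms that it has the same deletion sets as $G$, or returns a set on which the two differ.

(3) An *extended* equivalence query proposes a Boolean circuit instead of a graph.

Each query is one *round*. Learners are deterministic, and we may assume that they end with a successful equivalence query. For formulas the queries concern truth assignments, and time is measured in terms of the number of variables and the size of the formula. We usually describe a query by the set $S = V-D$ of vertices that are *kept*. Constants in asymptotic notation may depend on $k$ and $\mathcal F$.

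**Programs.** A *program* of length $L$ on $x_1,\dots,x_m$ is a sequence of instructions $(i(j),\pi_{j,0},\pi_{j,1})$, $1 \le j \le L$. Instruction $j$ reads $x_{i(j)}$, and $\pi_{j,0},\pi_{j,1}$ are permutations of $\{1,\dots,5\}$. For $y\in\{0,1\}^L$, let $\pi_y$ be the result of applying $\pi_{1,y_1},\dots,\pi_{L,y_L}$ in this order. An assignment $x$ determines the string $y(x)$ with $y_j=x_{i(j)}$. The program *computes* $\varphi$ if

- $\pi_{y(x)}$ is the identity whenever $\varphi(x)=1$, and
- $\pi_{y(x)}(1)=5$ whenever $\varphi(x)=0$.

By [Spi71] and [Bar89], for every formula and every 5-cycle $\sigma$ there is a program, of length polynomial in the size of the formula, that yields $\sigma$ on true inputs and the identity on false ones. Apply this to $\neg\varphi$, with $\sigma(1)=5$. It follows that every formula $\varphi$ is computed, in our sense, by a program of polynomial length. Instructions with two identity permutations can be inserted freely.

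## 2 Learning Deletion Sets

Fix $k\ge15$ and a class $\mathcal F$ of level $k$. Take a program that computes $\varphi$ and reads each of its $m$ variables exactly $R \ge 2$ times, so that $L=mR$. Let $B$ be a positive integer. We construct a graph $G$.

**The frame.** Let $X$ consist of $a_1,\dots,a_5,c_1,\dots,c_5$ and $k-13$ further vertices. Let $Y$ consist of $b_1,\dots,b_5,d_1,\dots,d_5$ and $b_1'$. These vertices are distinct except that

$$a_3=c_3=\alpha, \qquad b_3=d_3=\beta .$$

The *frame* $Q=X\cup Y$ has $k+6$ vertices. All pairs in $Q$ are edges except

$$a_ib_j \ \ (i\le j), \qquad c_id_j \ \ (i\le j), \qquad a_1b_1' .$$

In particular, $X$ and $Y$ are cliques. The *red terminals* are $\alpha,a_1,b_1,b_1'$, and the *blue terminals* are $\beta,c_5,d_5$. Only terminals will have neighbors outside $Q$.

**The cells.** Each variable has $RB$ *cells* of twelve vertices. For each bit $e\in\{0,1\}$, a cell contains five red vertices of bit $e$, numbered $1,\dots,5$, and one blue vertex of bit $e$. The red vertices of every cell are joined to $\alpha$, and the blue ones to $\beta$. Within a cell, each blue vertex is joined to the five red vertices of the opposite bit. These red–blue edges are called *clashes*.

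**The layers.** For $0\le j\le L$, let $J_j$ consist of five red *junctions* $u_{j,1},\dots,u_{j,5}$ and one blue junction $v_j$. An *arrangement* distributes the cells of each variable among the $R$ instructions that read it, giving each instruction an ordered list of $B$ cells. The list for instruction $j$ is *layer* $j$.

For each $j$ and $e$, add six paths, called *wires*, that run through the cells of layer $j$ in order:

- for $p=1,\dots,5$, a path from $u_{j-1,p}$ through the red vertices of bit $e$ and number $p$ to $u_{j,\pi_{j,e}(p)}$;
- a path from $v_{j-1}$ through the blue vertices of bit $e$ to $v_j$.

Finally, add the three *caps*

$$u_{L,1}u_{L,2},\qquad u_{0,2}u_{0,3},\qquad u_{L,3}u_{L,4}$$

and the six edges

$$a_1u_{0,1},\quad b_1u_{0,4},\quad b_1'u_{0,5},\quad a_1u_{L,5},\quad c_5v_0,\quad d_5v_L .$$

The order of $G$ is $n=k+6+6(L+1)+12LB$. Its vertex set, frame, cells and clashes depend only on $k,m,R,B$. The program and the arrangement affect only the edges of the wires.

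*Lemma 2.1* The subgraph induced by $V-Q$ and the terminals has a tree decomposition of width at most 15 in which one bag contains all the terminals.

*Proof.* Begin with a bag consisting of $J_0$ and the seven terminals. Continue along a path with the bags

$$J_{j-1}\cup J_j\cup\{\alpha,\beta,a_1,d_5\}, \qquad j=1,\dots,L,$$

each of size 16.

For each $j$ and $e$, group the five red wires of bit $e$ with the blue wire of bit $1-e$. Every clash lies within one group. Sweep along the six wires of a group, starting from $J_{j-1}$. At each step, add the successor of one current vertex and then drop that vertex. Bring all six wires into one cell before entering the next, and stop at the last cell.

This produces a path of bags of size at most 7. Add $J_j\cup\{\alpha,\beta\}$ to each of them, and attach the first to the bag containing $J_{j-1}\cup J_j$ above. The new bags have size at most 15, and all edges are covered. □

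A *staircase* of order $q$ in a graph consists of distinct vertices $(s_1,\dots,s_q;\,t_1,\dots,t_q)$ such that $s_it_j$ is a non-edge whenever $i\le j$.

*Lemma 2.2* A graph on $N$ vertices with a staircase of order $q$ has treewidth at most $N-q-1$.

*Proof.* For $h=0,\dots,q$, let bag $h$ contain all vertices except $s_1,\dots,s_h,t_{h+1},\dots,t_q$. Each vertex occupies an interval of bags. The only pairs with no common bag are the pairs $s_it_j$ with $i\le j$. □

Say that $S \subseteq V$ *has a clash* if it contains both ends of one. Call $S$ *linked* if each of the pairs $a_1b_1$, $a_1b_1'$, $c_5d_5$ is joined by a path with interior in $S-Q$. For $y\in\{0,1\}^L$, let $T(y)$ consist of $Q$, all junctions, and, for every $j$, the vertices of bit $y_j$ in layer $j$.

*Lemma 2.3* Let $S\subseteq V$.

(a) If $Q\not\subseteq S$, then $G[S]$ has treewidth at most $k$.

(b) If $S$ has no clash and is not linked, then $G[S]$ has treewidth at most $k$.

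(c) If $Q\subseteq S$ and $S$ has a clash, then $G[S]$ has a $K_{k+2}$ minor.

(d) If $\pi_y$ is the identity, then $G[T(y)]$ has a $K_{k+2}$ minor.

*Proof.* Form $Q_S$ from $G[S\cap Q]$ by joining two terminals whenever they have neighbors in a common component of $G[S-Q]$. The neighborhood in $G[S]$ of such a component is a clique of $Q_S$, so it lies in a bag of any tree decomposition of $Q_S$. At that bag we attach the decomposition of Lemma 2.1, restricted to the component and its neighborhood. Since $k\ge15$, it suffices in (a) and (b) to show that $Q_S$ has treewidth at most $k$.

(a) Even if all seven terminals are made pairwise adjacent, the frame contains the two staircases

$$(a_2,a_1,a_4,a_5;\ b_3,b_2,b_4,b_5), \qquad (c_1,c_2,c_4,c_3;\ d_1,d_2,d_5,d_4).$$

They are disjoint, so one survives the deletion of any single vertex. By Lemma 2.2, the graph on the remaining $k+5$ vertices has treewidth at most $k$. The graph $Q_S$ is a subgraph of such a graph.

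(b) By (a) we may assume $Q\subseteq S$. As there is no clash, each component of $G[S-Q]$ is entirely red or entirely blue. The only non-edges between terminals of the same color are $a_1b_1$, $a_1b_1'$ and $c_5d_5$. Thus no other edge is added in forming $Q_S$, and at least one of these three is not added. Accordingly, one of

$$(a_1,\dots,a_5;\ b_1,\dots,b_5),\quad (a_1,\dots,a_5;\ b_1',b_2,\dots,b_5),\quad (c_1,\dots,c_5;\ d_1,\dots,d_5)$$

is a staircase in $Q_S$. Apply Lemma 2.2 with $N=k+6$ and $q=5$.

For (c) and (d), observe that contracting an edge between $X$ and $Y$ produces a vertex adjacent to the rest of the frame.

(c) The clash gives a path from $\alpha$ to $\beta$ with interior outside $Q$. Contract it to an edge. Then contract $a_1d_4$, $a_2d_5$, $c_1b_4$ and $c_2b_5$. Every original non-edge other than $\alpha\beta$ meets one of these four edges. The frame therefore becomes $K_{k+2}$.

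(d) The graph $G[T(y)-Q]$ consists of three disjoint paths: from $u_{0,1}$ to $u_{0,4}$, from $u_{0,5}$ to $u_{L,5}$, and from $v_0$ to $v_L$. Use them to create the edges $a_1b_1$, $a_1b_1'$ and $c_5d_5$. Then contract $c_3b_2$, $c_4b_3$, $c_1b_4$ and $c_2b_5$. These four edges meet all remaining non-edges, so we again obtain $K_{k+2}$. □

By (a), $G-\alpha$ has treewidth at most $k$. Hence $G$ has treewidth at most $k+1$.

*Lemma 2.4* Suppose that $Q\subseteq S$, and that $S$ is linked and has no clash. Then there is a string $y$ such that $S\subseteq T(y)$ and $S$ contains every blue vertex of $T(y)$. Moreover $\pi_y(1)\ne5$, and if $\pi_y$ is the identity then $S=T(y)$.

*Proof.* The interior of the path from $c_5$ to $d_5$ is blue. It contains every blue junction and a whole blue wire of each layer $j$. Let $y_j$ be the bit of that wire. Since there is no clash, all red vertices of $S$ lie in $T(y)$.

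The red part of $T(y)-Q$ consists of five disjoint *tracks* from $J_0$ to $J_L$, together with the caps. No cap meets $u_{0,5}$, so the path from $b_1'$ to $a_1$ traverses the entire track starting there. Thus $S$ contains a red vertex of bit $y_j$ in every cell of layer $j$. This excludes the blue vertices of bit $1-y_j$, and so $S\subseteq T(y)$.

If $\pi_y(1)=5$, the track from $u_{0,1}$ to $u_{L,5}$ is a component of the red part. It contains both neighbors of $a_1$ outside $Q$ and no neighbor of $b_1$. This is impossible, since $S$ is linked.

If $\pi_y$ is the identity, the red part consists of the two red paths in the proof of Lemma 2.3(d). The pair $a_1b_1$ needs all of the first, and $a_1b_1'$ needs all of the second. Hence $S=T(y)$. □

We can now describe the answers that the Learner will receive. For an assignment $x$, put $S(x)=T(y(x))$. This set consists of the frame, the junctions, and the vertices of bit $x_i$ in every cell of each variable $x_i$. *It depends on neither the program nor the arrangement.*

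*Definition.* A set $S$ is *marked* if $Q\subseteq S$ and either $S$ has a clash, or $S=S(x)$ for some $x$ with $\varphi(x)=1$. An arrangement is *faithful on* $S$ if $G[S]\notin\mathcal F$ holds exactly when $S$ is marked.

*Lemma 2.5* For each fixed $S$, the fraction of arrangements that are not faithful on $S$ is at most $2^{1-B}$. Hence, given fewer than $2^{B-1}$ sets, some arrangement is faithful on all of them.

*Proof.* By Lemma 2.3(c) and (d), every arrangement is faithful on a marked set. Suppose that $S$ is unmarked and that $G[S]\notin\mathcal F$ for some arrangement. By Lemma 2.3(a) and (b), Lemma 2.4 applies. So $S$ contains exactly one blue vertex from each cell. Call its bit the *value* of the cell. The values depend only on $S$, and in every unfaithful arrangement they are constant on each layer.

If the values were constant on the cells of each variable, then $y=y(x)$ for some $x$. Lemma 2.4 would give $\varphi(x)=1$ and $S=S(x)$, so $S$ would be marked.

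We may therefore fix a variable that has cells of both values. In an unfaithful arrangement its cells of value 1 form a union of layers. Their number is then $rB$, with $0<r<R$. The fraction of arrangements in which they form such a union is

$$\binom Rr\Big/\binom{RB}{rB}\ \le\ \binom Rr^{1-B}\ \le\ 2^{1-B},$$

where we used $\binom{RB}{rB}\ge\binom Rr^B$. □

*Proof of Theorem 1.1.* Let $A$ learn the $\mathcal F$-deletion sets of graphs of treewidth at most $k+1$ in polynomial time $p(n)$. We learn an unknown formula $\varphi$ on $m$ variables, given at first a bound $s$ on its size.

Choose $R$, polynomial in $s$, so that every such formula has a program reading each variable exactly $R$ times. Choose $B=O(\log (mR))$ so that $2^{B-1}>p(n)$. These choices determine $V$. Run $A$ on $V$ for at most $p(n)$ steps, answering as follows.

(1) To a membership query $V-S$, answer "yes" exactly when $S$ is unmarked. This takes polynomial time and at most one membership query to $\varphi$.

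(2) Given a circuit $C$, submit the circuit $x\mapsto\neg C(V-S(x))$ as a hypothesis for $\varphi$. If it is accepted, stop. If a counterexample $x$ is returned, give $V-S(x)$ to $A$.

Suppose that no hypothesis for $\varphi$ is accepted. At most $p(n)$ sets occur in the answers. Fix a program for $\varphi$. By Lemma 2.5, some arrangement is faithful on all these sets. The resulting graph has treewidth at most $k+1$, and every answer given to $A$ is legitimate for it. Yet $A$ has not finished within $p(n)$ steps, a contradiction. Thus $\varphi$ is learned in polynomial time. If $s$ is unknown, try $s=1,2,4,\dots$

For the converse, let $\mathcal F$ be minor-closed. It has finitely many excluded minors [RS04], so "$G-D\in\mathcal F$" is expressible in monadic second-order logic. A graph of treewidth at most $k+1$ has a binary tree decomposition of width $O(k)$ and depth $O(\log n)$ [Bod89]. The property is evaluated on this decomposition by a fixed finite tree automaton [Cou90].

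For fixed $G$, the state at a node depends only on the states of its children and on which vertices of its bag lie in $D$. This gives a circuit of bounded fan-in and depth $O(\log n)$, and hence a formula of polynomial size, for the deletion sets of $G$. An algorithm that learns formulas will learn it. □

For Theorem 1.2 we choose $\varphi$ so that no graph at all realizes the marked sets.

*Proof of Theorem 1.2.* For large even $m$, take a cubic graph $\Gamma$ on $\{1,\dots,m\}$ in which every partition into two parts of size at least $m/4$ is crossed by $\Omega(m)$ edges [Bol88]. Put

$$q(x)=\sum_{ij\in E(\Gamma)}x_ix_j \pmod 2,$$

and let $\varphi(x)=1$ exactly when $q(x)=0$.

Let $g=(1\,5)$ and $h=(1\,2)(3\,5)$. The product $g^{x_i}h^{x_j}g^{x_i}h^{x_j}$ is the involution $(1\,5)(2\,3)$ if $x_i=x_j=1$, and is the identity otherwise. Concatenating these products over the edges of $\Gamma$ gives a program for $\varphi$ with $R=6$. Hence $n=\Theta(mB)$.

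The first claim is a standard rank argument from communication complexity.

*Claim 1.* Partition the variables into sets $I_1,I_2$ of size at least $m/4$. Any cover of $\varphi^{-1}(1)$ by rectangles $A_1\times A_2\subseteq\varphi^{-1}(1)$, where $A_\ell\subseteq\{0,1\}^{I_\ell}$, has $2^{\Omega(m)}$ members.

Let $M$ be the $I_1\times I_2$ adjacency matrix of $\Gamma$. The bipartite graph of crossing edges has bounded degree and $\Omega(m)$ edges, so it has an induced matching of size $\Omega(m)$. Thus $M$ has rank $\rho=\Omega(m)$ over $GF(2)$.

For $x,x'\in A_1$ and $z,z'\in A_2$, summing $q$ over the four combinations gives $(x+x')^TM(z+z')=0$. The spaces spanned by the differences in $A_1$ and in $A_2$ therefore have dimensions adding to at most $m-\rho$. So $|A_1||A_2|\le2^{m-\rho}$. On the other hand, $\varphi=1+q$ is a nonzero polynomial of degree two, so it takes the value 1 at least $2^{m-2}$ times. This proves Claim 1.

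Now suppose that some graph $H$ on $V$ satisfies

$$H[S]\notin\mathcal F \iff S \text{ is marked}, \qquad \text{for all } S \subseteq V. \tag{$*$}$$

Then $H-\alpha\in\mathcal F$, so $H$ has no $K_{k+3}$ minor. For each variable, choose one of its cell vertices of bit 1 as a *representative*. By the weighted separator theorem for graphs with an excluded minor [AST90], there is a partition $V=V_1\cup Z\cup V_2$ such that:

- $|Z|=O(\sqrt n)$;
- no edge of $H$ joins $V_1$ to $V_2$;
- each of $V_1,V_2$ contains at most $2m/3$ representatives.

If $\mathcal F$ has bounded treewidth, then so does $H$, and we may take $|Z|=O(1)$.

At most $2^{k+6}$ cells contain a clash $\{u,v\}$ with $u\in V_1$ and $v\in V_2$. Otherwise there would be two such pairs $\{u,v\}$ and $\{u',v'\}$, in different cells, for which $u$ and $u'$ have the same $H$-neighbors in $Q$. Then $H[Q\cup\{u,v\}]$ and $H[Q\cup\{u',v\}]$ would be isomorphic, although only the first set is marked. Move all these cells into $Z$. This adds $O(1)$ vertices, and afterwards no clash has one end in $V_1$ and the other in $V_2$.

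*Claim 2.* With $s=|Z|+2$, we have $s\log s=\Omega(m)$.

We may assume $|Z|\le m/12$. Let $I_1$ be the set of variables represented in $V_1\cup Z$, and let $I_2$ contain the others. Both sets have size at least $m/4$.

For each $x$ with $\varphi(x)=1$, fix a model in $H[S(x)]$ of one of the finitely many excluded minors of $\mathcal F$. The *trace* of $x$ records:

- the excluded minor and the set $S(x)\cap Z$;
- the branch set, if any, containing each vertex of $Z$;
- which vertices of $Z$ are connected within their branch set in $H[V_1\cup Z]$;
- which branch sets lie wholly in $V_1$;
- which edges of the minor are realized in $H[V_1\cup Z]$.

There are $2^{O(s\log s)}$ traces. If $x$ and $x'$ have the same trace, the part of the first model in $V_1\cup Z$ and the part of the second in $V_2\cup Z$ together form a model of the same minor. By $(*)$, the set

$$\bigl(S(x)\cap(V_1\cup Z)\bigr)\ \cup\ \bigl(S(x')\cap(V_2\cup Z)\bigr)$$

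is marked. It has no clash, so it equals $S(w)$ for some $w$ with $\varphi(w)=1$. The representatives show that $w$ agrees with $x$ on $I_1$ and with $x'$ on $I_2$. Thus the assignments with a given trace lie in a rectangle contained in $\varphi^{-1}(1)$. Claim 2 now follows from Claim 1.

If $\mathcal F$ has bounded treewidth, take $m$ to be a large constant and let $B$ grow, so that $B=\Theta(n)$. In general, take $B=\lfloor\varepsilon m/\log^2m\rfloor$ with $\varepsilon$ a small constant. Then $s\log s=O(\sqrt\varepsilon\,m)$ and $B=\Theta(\sqrt n/\log n)$. In both cases Claim 2 is contradicted, so no graph satisfies $(*)$.

The Teacher now answers membership queries according to the marking. Each proposed graph is answered with $V-S$, for a set $S$ on which that graph violates $(*)$. By Lemma 2.5, after fewer than $2^{B-1}$ rounds all answers are legitimate for some arrangement, and the Learner has not finished. □

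## 3 Learning Covers of Subdivisions

A vertex of degree three cannot be a branch vertex of a subdivision of $K_5$. For subdivisions we can therefore afford to compare the copies of a variable explicitly, provided that the wiring has degree at most three.

*Proof of Theorem 1.3.* Take a program for $\varphi$, padded so that $i(j)\equiv j \pmod m$ and so that $L \ge m$ depends only on $m$ and the size bound. We construct a new graph $G$.

**The frame.** Let $\alpha$ be a vertex of maximum degree $\Delta$ in $H$. Choose a path $\alpha z_1z_2z_3$, and two neighbors $z_4,z_5$ of $z_3$ other than $\alpha$ and $z_2$. One of them may equal $z_1$. Delete from $H$ the five edges

$$\alpha z_1,\quad z_1z_2,\quad z_2z_3,\quad z_3z_4,\quad z_3z_5 .$$

Add vertices $w_1,\dots,w_9$, and join them respectively to their *owners*

$$z_1,\ z_2,\ z_3,\ z_4,\ z_3,\ z_5,\ z_3,\ z_2,\ z_1 .$$

Add the edges $w_2w_3$, $w_4w_5$, $w_6w_7$, $w_7w_8$, $w_8w_9$ and $w_9\alpha$. Put $Q=V(H)\cup\{w_1,\dots,w_9\}$.

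**The wires.** For $0\le j\le L$ and $1\le p\le5$, take an edge $u_{j,p}v_{j,p}$, whose ends are *junctions*. For $j\ge1$ and $e \in \{0,1\}$ there is a wire $(j,e,p)$. A *test* is a pair of wires $(j,0,p)$, $(j',1,p')$ with $i(j)=i(j')$, where $j=j'$ is allowed.

Each wire is a path of new vertices, alternately *taps* and *contacts*, beginning and ending with a tap. It has one contact for each test containing it. Its first tap is joined to $v_{j-1,p}$, and its last to $u_{j,\pi_{j,e}(p)}$. Every tap is joined to $\alpha$. Add the edges

$$v_{L,1}v_{L,2},\quad u_{0,2}u_{0,3},\quad v_{L,3}v_{L,4},\quad w_3u_{0,1},\quad w_4u_{0,4},\quad w_6u_{0,5},\quad w_5v_{L,5}.$$

Let $\Pi(x)$ consist of the junctions and the vertices of the wires $(j,x_{i(j)},p)$. If $\varphi(x)=1$, it induces two paths, which connect $w_3$ to $w_4$ and $w_6$ to $w_5$. If $\varphi(x)=0$, one of its components is a path connecting $w_3$ to $w_5$.

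**The checker.** Number the tests $1,\dots,K$. For test $t$, take a 4-cycle $f_tr_tg_tr_t'$. Join $r_t$ to one of the two contacts of the test, and $r_t'$ to the other. Add the edges $g_tf_{t+1}$ for $t<K$, and the edges $w_1f_1$ and $g_Kw_2$.

Every vertex outside $V(H)$ has degree at most three. Every vertex of $H$ except $\alpha$ has the same degree in $G$ as in $H$.

For $S\supseteq Q$, let $C$ be the component of $w_1$ in the graph induced by $w_1$ and the checker vertices and contacts of $S$. Say that $S$ *raises an alarm* if a contact in $C$ is adjacent to a tap in $S$. Neither $C$ nor the alarm depends on the permutations of the program.

Suppose that there is no alarm and $g_K\in C$. A contact in $C$ is a leaf of $C$. Hence $C$ contains every $f_t$ and $g_t$, and at least one of $r_t,r_t'$ for each $t$. It also contains every checker vertex in $S$. This has two consequences:

(i) $S$ does not contain both wires of any test in their entirety;

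(ii) no path in $G[S]$ passes from a tap through a contact into the checker.

*Claim.* $G[S]$ contains a subdivision of $H$ if and only if $Q\subseteq S$ and one of the following holds:

(A) $S$ raises an alarm;

(B) $S$ raises no alarm, $g_K\in C$, and $\Pi(x)\subseteq S$ for some $x$ with $\varphi(x)=1$.

In case (A), the five deleted edges are restored by a path from $z_1$ through $C$ and a tap to $\alpha$, and by the paths

$$z_1w_9w_8z_2,\quad z_2w_2w_3z_3,\quad z_3w_5w_4z_4,\quad z_3w_7w_6z_5 .$$

In case (B), they are restored by $z_1w_9\alpha$, by $z_2w_8w_7z_3$, by a path $z_1w_1\cdots w_2z_2$ through the checker, and by the paths $z_3w_3\cdots w_4z_4$ and $z_3w_5\cdots w_6z_5$ through $\Pi(x)$.

Conversely, consider a subdivision of $H$ in $G[S]$. Its branch vertices must be exactly the vertices of $V(H)$. In it $\alpha$ has degree at most $\Delta$, so the degrees of the other branch vertices add to at least $2|E(H)|-\Delta$. This is also the sum of their degrees in $G$. Hence every edge at these vertices is used, and $Q\subseteq S$.

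Let $P_i$ be the branch path that leaves the owner of $w_i$ through $w_i$. If it reaches another $w_j$, it ends at the owner of $w_j$. The $\Delta-1$ undeleted edges of $H$ at $\alpha$ are all used, so at most one $P_i$ ends at $\alpha$.

Assume that there is no alarm. Then $P_1$ can leave $C$ only through $g_Kw_2$. So $g_K\in C$, and $P_1$ joins $z_1$ to $z_2$. Since $H$ is simple, $P_9$ cannot join the same pair. Therefore $P_9=z_1w_9\alpha$, which forces $P_8=z_2w_8w_7z_3$.

Now $w_2$ and $w_7$ are occupied, so $P_3$ and $P_6$ continue to $u_{0,1}$ and $u_{0,5}$. They cannot reach $\alpha$, and by (ii) they cannot enter the checker. They therefore traverse whole wires. By (i), all wires contained in $S$ agree with a single assignment $x$, so both paths remain in $\Pi(x)$ until they return to $Q$.

If $\varphi(x)=0$, then $P_3$ reaches $w_5$ and has both ends at $z_3$, which is impossible. So $\varphi(x)=1$, and $P_3$ and $P_6$ together cover $\Pi(x)$. This proves the Claim.

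By (i), at most one assignment $x$ is a candidate in (B), and it can be read from $S$. Thus any membership query for $G$ can be answered in polynomial time with at most one membership query to $\varphi$.

Finally, let $S(x)$ consist of $Q$, $\Pi(x)$, and all checker vertices not adjacent to a contact in $\Pi(x)$. This set raises no alarm and has $g_K\in C$. It therefore contains a subdivision of $H$ exactly when $\varphi(x)=1$. Extended equivalence queries, and an unknown formula size, are handled as in the proof of Theorem 1.1. □

## 4 Teaching Deletion Sets

In the teaching model of [EFCW94], the Teacher selects labeled examples so that every graph consistent with them has the same deletion sets as the target. For vertex covers, $\binom n2$ examples suffice.

*Theorem 4.1* If $\mathcal F$ has level $k\ge15$, then teaching $\mathcal F$-deletion sets requires $2^{\Omega(n)}$ examples for infinitely many $n$.

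*Proof.* Use the construction of Section 2 with $m=1$ and $R=2$, so that $n=k+24+24B$. Let $\tau=(1\,5)$. Consider two programs, given by their pairs $(\pi_{j,0},\pi_{j,1})$:

$$(\tau,\tau),\ (\mathrm{id},\mathrm{id}) \qquad\text{and}\qquad (\mathrm{id},\tau),\ (\tau,\mathrm{id}).$$

Both compute the constant 0, so they have the same marked sets.

Let the target $G_0$ come from the first program. Here $\pi_y(1)=5$ for every $y$. By Lemmas 2.3 and 2.4, $G_0[S]\notin\mathcal F$ exactly when $S$ is marked.

Given fewer than $2^{B-1}$ examples for $G_0$, Lemma 2.5 provides a graph $G$ from the second program that is consistent with all of them. In that program $\pi_{(0,1)}$ is the identity. So $T(0,1)$ is unmarked but induces a graph with a $K_{k+2}$ minor in $G$. Hence $G$ and $G_0$ have different deletion sets. □

## 5 Summary and Open Problems

Efficient learning and teaching of vertex covers do not extend through the treewidth and clique-minor hierarchies. From level 15 onward they fail even for hidden graphs that are one vertex deletion away from the class. The failure is unconditional for teaching and for graph hypotheses. For circuit hypotheses it follows from standard cryptographic assumptions.

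Our constructions do not determine where the failure begins. In particular, they say nothing about level 1, the case raised in [EFCW94]. The following questions seem the most interesting.

(1) What is the least $k$ for which the deletion sets for treewidth at most $k$ are as hard to learn as Boolean formulas? We have not tried to optimize the constant 15.

(2) Can the sets whose deletion leaves a planar graph be learned in polynomial time? Theorem 1.3 covers subdivisions of $K_5$ alone. Its proof does not apply once subdivisions of $K_{3,3}$ are also forbidden.

(3) Can the sets meeting every subdivision of $K_4$ be learned in polynomial time?
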